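# The Value of Feedback in Resilient Active Information Gathering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that track a linear-Gaussian target lose nothing by fixing their trajectories in advance, provided nobody attacks them. We ask what remains of this separation principle when an attacker, who must commit before any measurement is taken, removes $\alpha$ robots and jams the others. Let $d$ be the dimension of the target's state summed over the horizon, and let the input sets be finite. We prove that the largest possible ratio between the mean square errors of the best open-loop plan and of the best local feedback policy is
$$\big(\Theta(d\log(2+d/\alpha))\big)^{\alpha},$$
with absolute constants. The upper bound does not depend on the team size, the dynamics, or the noise levels. The lower bound uses arbitrarily accurate sensors and two time steps. We also prove that every team has a *bait set* of $O(\varepsilon^{-4}\alpha d\log d)$ robots such that confining the attacker to it changes the optimal open-loop error by at most a factor $1+\varepsilon$. In general, $\Omega(\alpha d\log d)$ robots are needed for any finite factor. The results are structural, and we do not claim polynomial running time.

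## I. Introduction

Teams of sensing robots are often judged by the error of a Kalman filter. Examples include:

- *Target tracking*, where the filter estimates the positions of moving vehicles;
- *Field monitoring*, where it estimates the concentration of a gas;
- *Mapping*, where it estimates the locations of landmarks.

For linear-Gaussian models, the filter's covariance depends on where the robots go and not on what they see. An open-loop plan is therefore optimal among all feedback policies [2], [3]. This *separation principle* is what allows the mission to be planned off-line.

Schlotfeldt, Tzoumas, Thakur, and Pappas [1] added an attacker who removes $\alpha$ robots at time zero and cuts all communication. Their problem lets each robot choose its inputs from its own measurements, while their algorithm returns an open-loop plan. It is natural to ask how much this restriction costs.

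At first sight it should cost nothing, since a robot's measurements say nothing about which teammates are gone. However, robots that look at the same target see nearly the same random number, and the attacker did not know that number. Jamming does not prevent them from using it to agree on a plan. In this paper we determine how much this is worth for the mean square error.

**Related work.** Resilient planning has been studied through curvature and submodularity [1], [4], [5], building on robust set function maximization [6]. Resilient sensor placement and experimental design are treated in [7], [8]. To our knowledge, none of these works compares feedback with open-loop control.

For a monotone submodular *gain*, a bound can be read off from [1]. The proof of [1, Theorem 1] compares a plan with the value the team would get if it knew the attack. That value also bounds the value of feedback, so feedback gains at most a factor $1+\alpha$. This argument does not bound the estimation *error*, which can be tiny for a team that knows the attack and large for every fixed plan.

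It is known that randomization helps in interdiction and robust optimization [9], [10], and that continuous observations can replace coin flips [11]. Our contribution is the size of the effect for Kalman filtering, and the structure that limits it. The proofs use the reweighting and sampling arguments of Cohen et al. [12], an idea of Clarkson [13], the optimality condition of Kiefer and Wolfowitz [14], and the higher-rank Kadison–Singer theorem [15]–[17].

**Contributions.**

- (*Problem definition*) We define the value of feedback $\Gamma(d,\alpha)$ as the worst ratio of open-loop to feedback error, against an attack chosen at time zero.
- (*Bait sets*) We construct a set of $O(\varepsilon^{-4}\alpha d\log d)$ robots such that every plan can be repaired to make attacks outside the set nearly harmless. The order $\alpha d\log d$ is optimal (Theorem 1).
- (*Value of feedback*) We determine $\Gamma(d,\alpha)^{1/\alpha}$ up to an absolute constant, for all $d\ge2$ and $\alpha\ge1$ (Theorem 2).
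- (*Application*) For multi-target tracking with accurate sensors and a specific team size $n$, the ratio approaches $\binom n\alpha$, the most that any $n$ robots can gain (Proposition 1).

**Notation.** Sets are calligraphic, $[h]=\{1,\dots,h\}$, and $s_+=\max(s,0)$. Logarithms are to base 2. We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the operator norm. The *leverage* of $M\succeq0$ with respect to $G\succ0$ is $\operatorname{tr}(G^{-1}M)$. If it is at most $\eta$, then $M\preceq\eta G$.

## II. Problem Statement

### A. Basic definitions

We use the model of [1] with Gaussian noise.

*a) Robots.* Each of the $n$ robots $i\in\mathcal V$ has a known initial state and dynamics $x_{i,t}=f_i(x_{i,t-1},u_{i,t-1})$, with finite input sets. A *plan* $u=(u_i)_{i\in\mathcal V}$ gives each robot an input sequence $u_i=(u_{i,0},\dots,u_{i,T-1})$.

*b) Target.* The target obeys $y_t=A_{t-1}y_{t-1}+w_{t-1}$, where $y_0$ and the $w_t$ are independent and Gaussian. As in [1], the dimension of $y_t$ may vary with $t$. Let $P\ne0$ be the covariance of $(y_1,\dots,y_T)$. The *dimension* of the instance is the length of this stacked vector.

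*c) Sensor measurements.* Robot $i$ observes
$$z_{i,t}=H_{i,t}(x_{i,t})y_t+R_{i,t}(x_{i,t})^{1/2}\omega_{i,t},$$
where $R_{i,t}\succ0$ and the $\omega_{i,t}$ are standard Gaussian, independent of each other and of the target.

For an input sequence $a$ of robot $i$, let $M_i(a)$ be the block-diagonal *information matrix* whose blocks are $H_{i,t}^\top R_{i,t}^{-1}H_{i,t}$, evaluated along the resulting trajectory. Let $\mathcal C_i$ be the convex hull of $0$ and all the $M_i(a)$.

*d) Estimation error.* An *attack* is a set $\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le\alpha$, where $1\le\alpha\le n$. Let $\Sigma_t(u,\mathcal A)$ be the covariance of the Kalman filter that fuses the survivors' measurements up to time $t$. Put
$$M(u,\mathcal A)=\sum_{i\notin\mathcal A}M_i(u_i),\qquad J(u,\mathcal A)=\frac1T\sum_{t=1}^T\operatorname{tr}\Sigma_t(u,\mathcal A).$$
The mean square error $J$ is one of the objectives listed in [1]. We treat it as a cost.

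### B. The value of feedback

A *feedback policy* $\pi$ makes each $u_{i,t}$ a measurable function of $z_{i,1},\dots,z_{i,t}$. The inputs of robot $i$ then depend only on the target and on its own noise. Hence $\pi$ defines a random plan $u^\pi$ whose law does not depend on the attack. The attacker knows $\pi$ and moves at time zero. The optimal costs are
$$J^{\rm ol}=\min_u\max_{\mathcal A}J(u,\mathcal A),\qquad J^{\rm fb}=\inf_\pi\max_{\mathcal A}\mathbb E\,J(u^\pi,\mathcal A).$$
They satisfy $0<J^{\rm fb}\le J^{\rm ol}$.

**Problem 1 (Value of feedback).** *Determine $\Gamma(d,\alpha)$, the supremum of $J^{\rm ol}/J^{\rm fb}$ over all instances of dimension at most $d$ with attack budget $\alpha$.*

The team size is unrestricted, so it is not obvious that $\Gamma$ is finite.

## III. Algorithm for Bait Selection and Plan Repair

### A. Description of the algorithm

Algorithm 1 selects a set $\mathcal L$ of robots and then repairs a given plan $u$. Steps 1 and 2 do not depend on $u$. Steps 1 and 4 invoke existence theorems, so the algorithm is a mathematical construction with no claimed running time.

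> **Algorithm 1.**
>
> **Input:** an instance, a plan $u$, an accuracy $\theta\in(0,1/10]$, and a number of layers $k\ge1$.
>
> **Output:** a bait set $\mathcal L$ and a plan $u'$.
>
> Rescale the target's units so that $\|P\|\le\theta$. Set $\delta=\theta^3/(450\alpha)$ and $\gamma=\theta\delta/8$.
>
> 1. *Bait.* Let $\mathcal V_1=\mathcal V$. For $j=1,\dots,k$, apply Lemma 2 to $\mathcal V_j$ to get charges $c_{ij}\in[0,1]$ and matrices $N_{ij}\in c_{ij}\mathcal C_i$. Both are zero for $i\notin\mathcal V_j$. Put
> $$Q_j=I+\sum_iN_{ij},\qquad \mathcal V_{j+1}=\{i\in\mathcal V_j:\ c_{i1}+\dots+c_{ij}<1\}.$$
> Set $\mathcal L=\mathcal V\setminus\mathcal V_{k+1}$.
> 2. *Reserves.* Let $\bar M_i$ maximize $\det(I+N)$ over $N\in\mathcal C_i$. Put $B_i=\bar M_i+\sum_jN_{ij}$.
> 3. *Discounting.* For $\tau\in[0,2]^{\mathcal V}$, put
> $$D_i=\min(\tau_i,1)M_i(u_i)+\theta(\tau_i-1)_+B_i,\qquad G=I+\sum_iD_i.$$
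> Choose $\tau$ to maximize $\sum_i\tau_i$ subject to $\operatorname{tr}(G^{-1}D_i)\le\delta$ for all $i$. Put $\mathcal Z=\{i:\tau_i<2\}$.
> 4. *Rounding.* Robots with $\tau_i<1$ keep $u_i'=u_i$. For the others, round $D_i$ to one input sequence $u_i'$, as in Lemma 8.

The rescaling multiplies all covariances by one constant, so it affects none of our statements.

### B. Intuition behind Algorithm 1

Suppose that only attacks inside a small set $\mathcal L$ matter. Then an attacker can guess the worst attack with reasonable probability, and secrecy is worth little.

To make the other attacks harmless, the robots devote a $\theta$ share of their effort to reserves. Each layer $Q_j$ is a reserve that dominates anything a robot of $\mathcal V_{j+1}$ can measure, with room to lose $\alpha$ contributors.

The difficulty is that the plan $u$ may need some robots at full strength. These robots, which lie in $\mathcal Z$, cannot supply their reserves. Their absence weakens a layer, which can make robots of the next layer indispensable in turn. We show that the number of such robots halves from one layer to the next, so the cascade stops after $\log d$ layers. Our lower bound builds a cascade of this depth on a hypercube.

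## IV. Performance Guarantees

### A. Performance of Algorithm 1

Throughout, $C$ denotes an absolute constant.

**Theorem 1 (Optimal bait sets).** *Let $d\ge2$ and $\alpha\ge1$.*

1. *(Sufficient size) Consider an instance of dimension at most $d$, and let $\varepsilon\in(0,1]$. With $\theta=\varepsilon/10$ and $k=\lceil\log d\rceil$, Algorithm 1 returns a set $\mathcal L$, independent of $u$, with $|\mathcal L|\le C\varepsilon^{-4}\alpha d\log d$. For every plan $u$, the returned plan $u'$ satisfies*
$$\Sigma_t(u',\mathcal A)\preceq(1+\varepsilon)\,\Sigma_t(u,\mathcal A\cap\mathcal L)\quad\text{for all attacks }\mathcal A\text{ and all }t.\tag{1}$$
*In particular, $J^{\rm ol}\le(1+\varepsilon)\min_u\max_{\mathcal A\subseteq\mathcal L}J(u,\mathcal A)$.*

2. *(Necessary size) Let $d\ge16$ and $K>0$. There is an instance of dimension at most $d$ in which every set $\mathcal L$ with $|\mathcal L|<\frac1{16}\alpha d\log d$ satisfies*
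$$J^{\rm ol}>K\min_u\max_{\mathcal A\subseteq\mathcal L}J(u,\mathcal A).$$

*a) No curvature assumption.* Inequality (1) compares the covariances themselves. The same bait and the same repair therefore serve every objective that is monotone in them.

*b) Size of the bait.* The term "bait" comes from [1], where $\alpha$ robots stand in for the worst attack. To stand in for it within a constant factor of the error, order $\alpha d\log d$ robots are sufficient and sometimes necessary.

### B. Feedback versus open-loop control

**Theorem 2 (Value of feedback).** *For all $d\ge2$ and $\alpha\ge1$,*
$$\Big(\tfrac1{16}\,d\log\big(2+\tfrac d\alpha\big)\Big)^{\alpha}\ \le\ \Gamma(d,\alpha)\ \le\ \Big(C\,d\log\big(2+\tfrac d\alpha\big)\Big)^{\alpha}.\tag{2}$$
*The upper bound remains valid if the team may draw its plan from any joint distribution. The lower bound holds already for $T=2$, in the limit of accurate sensors.*

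*a) Two regimes.* For fixed $\alpha$, the value of feedback is $\Theta((d\log d)^\alpha)$. In particular, a single attack turns the ratio $1$ of the separation principle into $\Theta(d\log d)$. For $\alpha\ge d$ the logarithm disappears, and the value is $(\Theta(d))^\alpha$.

*b) Independence of team size.* A larger team gives the planner more places to hide a weak spot. Theorem 2 shows that this advantage is bounded in terms of $d$ and $\alpha$ alone.

*c) Timing of the attack.* An attacker who could wait to see the realized plan would force the cost $\mathbb E\max_{\mathcal A}J(u^\pi,\mathcal A)\ge J^{\rm ol}$. The whole gap therefore comes from the attack occurring at time zero, as it does in [1].

## V. Application: Multi-Target Tracking with Mobile Robots

Consider $m\ge2$ independent scalar targets of unit variance. At time 1, all robots observe an unrelated scalar of negligible variance, such as the sway of a landmark. Each robot then moves to one target and, at time 2, measures it with gain $\beta$ and unit noise. Lemma 6 specifies the first step.

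**Proposition 1.** *Every instance with $n$ robots has $J^{\rm ol}/J^{\rm fb}\le\binom n\alpha$. In the scenario above with $n=m(\alpha+1)-1$, the ratio comes arbitrarily close to $\binom n\alpha$ for sufficiently accurate sensors. The same ratio is approached with a single scalar target and horizon $T=m+1$.*

The team is one robot short of protecting every target, so any fixed plan has a target that the attacker can blind. Under feedback, the common observation decides which $\alpha$ robots guard the weak target, and the attacker has to guess all of them.

With two targets, three robots, and one attack, feedback can divide the error by nearly $3$. With two targets, nine robots, and four attacks, it can divide it by nearly $126$. The last claim of the proposition shows that the horizon must be counted in $d$.

## VI. Concluding Remarks & Future Work

We showed that the separation principle fails in resilient active information gathering, and we determined the extent of the failure for the mean square error, up to a constant in the base of the exponent. The proof also gives the optimal order of a bait set.

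Three questions remain open. The first is whether Algorithm 1 has an efficient implementation. The second is how $\Gamma$ behaves when the signal-to-noise ratio is bounded. The third is the value of feedback when no two robots observe correlated quantities before they act.

## Appendix A. Preliminary Lemmas and Definitions

In Lemmas 1–4, the instance has dimension at most $d$.

**Lemma 1 (Comparison).** *Suppose $\|P\|\le\theta$, $\lambda\ge1$, and $M(u,\mathcal A)\preceq\lambda(I+M(u',\mathcal A'))$. Then $\Sigma_t(u',\mathcal A')\preceq\lambda(1+\theta)\Sigma_t(u,\mathcal A)$ for all $t$.*

*Proof.* Let $M$ and $M'$ be the two information matrices with their blocks after time $t$ set to zero. The hypothesis holds block by block, so $M\preceq\lambda(I+M')$. Therefore
$$I+P^{1/2}MP^{1/2}\preceq\lambda(1+\theta)\big(I+P^{1/2}M'P^{1/2}\big).$$
The covariance $\Sigma_t(u,\mathcal A)$ is the $t$-th diagonal block of $P^{1/2}(I+P^{1/2}MP^{1/2})^{-1}P^{1/2}$, and likewise for $M'$. Inverting the inequality proves the claim. ∎

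**Lemma 2 (One layer).** *For $\mathcal S\subseteq\mathcal V$ and $\gamma>0$, there are $c_i\in[0,1]$ and $N_i\in c_i\mathcal C_i$, $i\in\mathcal S$, such that $Q=I+\sum_iN_i$ satisfies:*

- *(i) $\operatorname{tr}(Q^{-1}N_i)=c_i\gamma$ for all $i$, and hence $\sum_ic_i\le d/\gamma$;*
- *(ii) if $c_i<1$, then $\operatorname{tr}(Q^{-1}M)\le\gamma$ for all $M\in\mathcal C_i$.*

*Proof.* The set $\mathcal X_i=\{(c,N):0\le c\le1,\ N\in c\,\mathcal C_i\}$ is compact and convex. Given a point of $\prod_i\mathcal X_i$, form $Q$ and let $\ell_i=\max_{M\in\mathcal C_i}\operatorname{tr}(Q^{-1}M)$. Let $\mathcal F_i$ consist of the pairs $(c,N)\in\mathcal X_i$ such that $\operatorname{tr}(Q^{-1}N)=c\gamma$, and such that $c=1$ if $\ell_i>\gamma$.

This set is convex. If $\ell_i\le\gamma$, it contains $(0,0)$. Otherwise it contains $(1,\gamma M/\ell_i)$ for a maximizer $M$. Its graph is closed because $\ell_i>\gamma$ is an open condition. Kakutani's theorem gives a fixed point of $\prod_i\mathcal F_i$. There, $\gamma\sum_ic_i=\operatorname{tr}(Q^{-1}(Q-I))\le d$. ∎

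**Lemma 3 (after [14]).** *Every $M\in\mathcal C_i$ satisfies $M\preceq d(I+\bar M_i)$.*

*Proof.* First-order optimality of $\bar M_i$ gives $\operatorname{tr}((I+\bar M_i)^{-1}M)\le\operatorname{tr}((I+\bar M_i)^{-1}\bar M_i)\le d$. ∎

**Lemma 4 (after [12, Theorem 1]).** *Let $\mathcal S$ contain each element of $\mathcal W\subseteq\mathcal V$ independently with probability $\delta$. Put $\Lambda(\mathcal S)=I+\sum_{l\in\mathcal S}\bar M_l$. The expected number of $i\in\mathcal W$ with $\bar M_i\not\preceq\Lambda(\mathcal S)$ is at most $2d/\delta$.*

*Proof.* Let $s_i=\operatorname{tr}(\Lambda(\mathcal S\cup\{i\})^{-1}\bar M_i)$. This is independent of the event $i\in\mathcal S$, so
$$\delta\sum_{i\in\mathcal W}\mathbb Es_i=\mathbb E\sum_{i\in\mathcal S}s_i\le d.$$
If $\bar M_i\not\preceq\Lambda(\mathcal S)$, then $i\notin\mathcal S$ and $\Lambda(\mathcal S)^{-1}\bar M_i$ has an eigenvalue above $1$. Hence $s_i>1/2$. ∎

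We use the following theorem. It was proved for rank one in [15], announced for general rank by M. B. Cohen, and proved in that generality by Brändén and by Bownik; see [16, Theorem 6.1] and [17, Theorem 1.1].

**Fact.** *Let $X_1,\dots,X_n$ be independent, finitely supported, random positive semidefinite matrices with $\sum_i\mathbb EX_i\preceq I$ and $\mathbb E\operatorname{tr}X_i\le\eta$. With positive probability, $\|\sum_iX_i\|\le(1+\sqrt\eta)^2$.*

The next lemma follows by repeated halving, as in [17], [18].

**Lemma 5 (Rounding).** *Under the hypotheses of the Fact, suppose that $\eta\le1/225$ and that $\operatorname{tr}X_i\le\eta$ always. Then some outcome satisfies $\|\sum_iX_i-\sum_i\mathbb EX_i\|\le15\sqrt\eta$.*

*Proof.* First consider pairs $(S_j,S_j')$ of positive semidefinite matrices of trace at most $\eta'$, with $S=\frac12\sum_j(S_j+S_j')\preceq2I$. Take $\frac12\operatorname{diag}(S_j,S_j')$ and swap its blocks with probability $1/2$, independently for each $j$. Add deterministic positive semidefinite matrices of trace at most $\eta'$ that sum to $I-\frac12\operatorname{diag}(S,S)$.

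The Fact gives one member of each pair such that the chosen sum and the unchosen sum are both at most $S+(4\sqrt{\eta'}+2\eta')I$. These two sums add up to $2S$. So the chosen sum is within $4\sqrt{\eta'}+2\eta'$ of $S$ in norm.

Now round the probabilities of the $X_i$ to multiples of $2^{-s}$, without enlarging the supports. For large $s$, this moves $\sum_i\mathbb EX_i$ by at most $\sqrt\eta$. Each $X_i$ is then uniform on a list of $2^s$ values.

When the lists have length $2^{l+1}$, pair the entries within each list, scale them by $2^{-l}$, and apply the previous step with $\eta'=2^{-l}\eta$. This halves every list. Repeat until each list has one entry. The sum of the list averages moves in total by at most
$$\sum_{l\ge0}\big(4\sqrt{2^{-l}\eta}+2^{1-l}\eta\big)\le14\sqrt\eta.$$
Since $15\sqrt\eta\le1$, this sum stays below $2I$ throughout, as required. ∎

A *static instance* has a Gaussian target in $\mathbb R^m$. Each robot chooses one sensing matrix from a finite list and measures with unit noise. Its cost $J_0(u,\mathcal A)$ is the trace of the posterior covariance.

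**Lemma 6 (Feedback implements a shared lottery).** *For every static instance and $\rho>0$, there is an instance with $T=2$ and dimension $m+1$, with the same plans, such that*
$$J_0(u,\mathcal A)\le2J(u,\mathcal A)\le J_0(u,\mathcal A)+\rho^2.$$
*For every distribution $\mu$ on plans, $\limsup_{\rho\to0}2J^{\rm fb}\le\max_{\mathcal A}\mathbb E_{u\sim\mu}J_0(u,\mathcal A)$.*

*Proof.* Let $y_1$ be a centered Gaussian scalar of variance $\rho^2$. Every robot measures it with noise variance $\rho^4$. Let $A_1=0$, and let $y_2=w_1$ be the static target. The input $u_{i,0}$ has one admissible value, and $x_{i,2}=u_{i,1}$ selects the sensing matrix at time 2. This gives the first claim.

Partition $\mathbb R$ into intervals $\mathcal I_u$ of standard Gaussian measure $\mu(u)$. Robot $i$ plays $u_i$ when $z_{i,1}/\rho\in\mathcal I_u$. As $\rho\to0$, with probability tending to one, every $z_{i,1}/\rho$ lies in the same interval as $y_1/\rho$. So the law of the played plan tends to $\mu$. There are finitely many plans and attacks, and the second claim follows. ∎

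## Appendix B. Proof of Theorem 1

### A. Proof of part 1 (sufficient size)

We first analyze Algorithm 1 for an arbitrary $k$.

Every robot of $\mathcal L$ has total charge at least $1$, so Lemma 2(i) gives
$$|\mathcal L|\le kd/\gamma.\tag{3}$$
Every robot has total charge at most $2$. Thus $B_i\in3\mathcal C_i$, and $D_i\in(1+3\theta)\mathcal C_i\subseteq2\mathcal C_i$.

The feasible set in step 3 is compact and contains $\tau=0$, so a maximizer exists. Raising $\tau_i$ increases $G$ and cannot increase the leverage of any other robot. Maximality therefore implies
$$\operatorname{tr}(G^{-1}D_i)=\delta\quad\text{for all }i\in\mathcal Z.\tag{4}$$
This is a variant of the reweighting in [12, Theorem 2]. Summing (4) gives $|\mathcal Z|\le d/\delta$. Robots outside $\mathcal Z$ supply their whole reserve, so
$$G\succeq I+\theta\sum_{i\notin\mathcal Z}B_i.\tag{5}$$

**Lemma 7 (The cascade halves).** *We have $|\mathcal Z\setminus\mathcal L|\le2^{-k}d/\delta$. If $2^k\ge d$, then $\mathcal Z\subseteq\mathcal L$.*

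*Proof.* Put $n_j=|\mathcal Z\cap\mathcal V_j|$. Fix $j\le k$, and write $Q=Q_j$ and $\Delta=\sum_{i\in\mathcal Z}N_{ij}$. Lemma 2(i) gives $\operatorname{tr}(Q^{-1}\Delta)\le\gamma n_j$. By (5), $G\succeq\theta(Q-\Delta)$. Hence
$$\tilde G:=\theta^{-1}Q^{-1/2}GQ^{-1/2}\succeq I-Q^{-1/2}\Delta Q^{-1/2}.$$

Let $\Pi$ project onto the eigenspaces of $\tilde G$ with eigenvalue below $1/2$, and let $r$ be its rank. Then $r/2\ge\operatorname{tr}(\Pi\tilde G)\ge r-\gamma n_j$, so
$$r\le2\gamma n_j.\tag{6}$$

Put $F=\theta^{-1}Q^{-1/2}\Pi\tilde G^{-1}Q^{-1/2}\succeq0$. Since $\tilde G^{-1}\preceq2I+\Pi\tilde G^{-1}$, we have
$$G^{-1}\preceq\tfrac2\theta Q^{-1}+F,\qquad\operatorname{tr}(FG)=r.$$

Let $i\in\mathcal Z\cap\mathcal V_{j+1}$. Then $c_{ij}<1$. Lemma 2(ii) and $D_i\in2\mathcal C_i$ give $\operatorname{tr}(Q^{-1}D_i)\le2\gamma$. By (4),
$$\delta\le4\gamma/\theta+\operatorname{tr}(FD_i)=\delta/2+\operatorname{tr}(FD_i).$$
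Summing over these $i$ yields
$$n_{j+1}\,\delta/2\le\operatorname{tr}(FG)=r.\tag{7}$$

By (6) and (7), $n_{j+1}\le\theta n_j/2\le n_j/2$. Since $n_1\le d/\delta$, the first claim follows.

If $2^k\ge d$, then (6) with $j=k$ gives $r\le2\gamma\,2^{1-k}d/\delta\le\theta/2<1$. So $r=0$, and (7) gives $n_{k+1}=0$. ∎

**Lemma 8 (Repair).** *Put $\lambda=(1+4\theta)/(1-2\theta)$. There is a plan $u'$, with $u_i'=u_i$ whenever $\tau_i<1$, such that for every attack $\mathcal A$,*
$$G\preceq\lambda\big(I+M(u',\mathcal A)\big)\quad\text{and}\quad M(u,\mathcal A\cap\mathcal Z)\preceq\lambda\big(I+M(u',\mathcal A)\big).$$

*Proof.* If $\tau_i<1$, let $X_i=D_i$ deterministically.

Otherwise, write $D_i=\sum_aq_aM_i(a)$ with $q_a\ge0$ and $\sum_aq_a\le1+3\theta$. Put $\ell_a=\operatorname{tr}(G^{-1}M_i(a))$, so that $\sum_aq_a\ell_a\le\delta$. Independently for each robot, let
$$X_i=\frac{1+4\theta}{1+\theta\ell_a/\delta}\,M_i(a)\quad\text{with probability}\quad q_a\,\frac{1+\theta\ell_a/\delta}{1+4\theta}.$$
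These probabilities sum to at most $1$. With the remaining probability, let $X_i=0$.

In both cases $\mathbb EX_i=D_i$, and every value of $X_i$ satisfies
$$\operatorname{tr}(G^{-1}X_i)\le\eta:=2\delta/\theta=\theta^2/(225\alpha).$$

Apply Lemma 5 to the matrices $G^{-1/2}X_iG^{-1/2}$, and fix the resulting outcome. It satisfies $I+\sum_iX_i\succeq(1-\theta)G$. Also $X_i\preceq\eta G$ and $\alpha\eta\le\theta$. So for every attack,
$$I+\sum_{i\notin\mathcal A}X_i\succeq(1-2\theta)G.\tag{8}$$

For $\tau_i\ge1$, let $u_i'$ be the selected sequence $a$, or any sequence if none was selected. Put $Y_i=(1-\tau_i)_+M_i(u_i)$. In both cases, $X_i+Y_i\preceq(1+4\theta)M_i(u_i')$. With (8), this gives
$$G+\sum_{i\notin\mathcal A}Y_i\preceq\lambda\big(I+M(u',\mathcal A)\big).\tag{9}$$

Finally, $M_i(u_i)\preceq D_i+Y_i$ for all $i$, and $Y_i=0$ outside $\mathcal Z$. Hence $M(u,\mathcal A\cap\mathcal Z)$ is at most the left side of (9). So is $G$. ∎

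Now take $\theta=\varepsilon/10$ and $k=\lceil\log d\rceil$. Since $\gamma=\theta^4/(3600\alpha)$, inequality (3) gives the size bound.

Lemma 7 gives $\mathcal Z\subseteq\mathcal L$, so $M(u,\mathcal A\cap\mathcal L)\preceq M(u,\mathcal A\cap\mathcal Z)$. Lemmas 8 and 1 then give (1), because
$$\frac{(1+\theta)(1+4\theta)}{1-2\theta}\le1+10\theta\qquad\text{for }\theta\le1/8.\qquad∎$$

### B. Proof of part 2 (necessary size)

The next lemma also supplies the lower bound of Theorem 2. Its $O(\cdot)$ terms refer to $\beta\to\infty$, with all other parameters fixed.

**Lemma 9 (Hypercube instances).** *Let $1\le q\le\alpha$ and $h\ge1$, and put $W=(\alpha+1)h2^{h-1}$. There are static instances in dimension $5+q2^h$, indexed by $\beta>1$, whose team contains disjoint sets $\mathcal E_1,\dots,\mathcal E_q$ of $W$ robots each and a further set $\mathcal B$ of $\alpha-q$ robots, such that:*

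- *(i) every plan $u$ has $\max_{\mathcal A}J_0(u,\mathcal A)\ge1-O(\beta^{-2})$;*
- *(ii) for every $(i_1,\dots,i_q)\in\mathcal E_1\times\dots\times\mathcal E_q$, some plan has cost $O(\beta^{-2})$ under every attack other than $\mathcal A^\star=\{i_1,\dots,i_q\}\cup\mathcal B$, and cost at most $1+O(\beta^{-2})$ under $\mathcal A^\star$.*

*Proof.* **Target.** Take independent standard Gaussian variables $g_1,g_2,g_3,b_1,b_2$, and $\xi_{j,v}$ for $j\in[q]$ and $v\in\{0,1\}^h$. The target consists of $g_1,g_2,g_3$ and of the other variables divided by $\beta$. Thus $J_0$ is the sum of the posterior variances of $g_1,g_2,g_3$, plus a nonnegative term $O(\beta^{-2})$.

Each measurement is a linear form in these variables plus unit noise. We use two tests.

- **(T1)** Suppose $g_l$ is a combination of the surviving forms with coefficients $O(1/\beta)$. Then its posterior variance is $O(\beta^{-2})$.
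- **(T2)** Suppose a vector $\zeta$ has $g_l$-coordinate $1$, its other coordinates are $O(1/\beta)$, and every surviving form is $O(1/\beta)$ at $\zeta$. Then the posterior variance of $g_l$ is at least $1-O(\beta^{-2})$.

For (T1), use the same combination of the measurements as an estimator. For (T2), let $\Omega$ be the posterior precision matrix. The Cauchy–Schwarz inequality gives $(\Omega^{-1})_{g_lg_l}\ge1/(\zeta^\top\Omega\zeta)$, and $\zeta^\top\Omega\zeta=1+O(\beta^{-2})$.

**Scenarios.** View the variables $\xi_{j,\cdot}$ as the vertices of the $j$-th copy of the $h$-cube. Let $e_s$ be the $s$-th unit vector. A *scenario* $\sigma$ chooses, in each cube $j$, a *root* $r_j$ and a depth $s_j\in[h]$.

The *children* in cube $j$ are the vertices $v=r_j\oplus w$ with $w\ne0$ supported in $[s_j]$. The *level* $\ell(v)$ of a child is the smallest index in the support of $w$. Its *own edge* is $\{v,v\oplus e_{\ell(v)}\}$. The root has level $s_j$.

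The other endpoint of an own edge is the root or a child of larger level. So distinct children have distinct own edges. We also have the following property.

> (∗) If $v$ is a root or a child, then every edge at $v$ in a direction $s\le\ell(v)$ is the own edge of a child.

Indeed, if $v$ is a child and $s=\ell(v)$, the edge is its own. In the remaining cases, $v\oplus e_s$ is a child of level $s$.

**Robots.** Put $\psi(s)=2(h-s)+1$, and assign distinct real numbers $\kappa_\sigma$ to the scenarios. There are three kinds of robots.

- *Edge robots.* Each edge of cube $j$ carries $\alpha+1$ robots, and $\mathcal E_j$ is the set of all of these. A robot on an edge in direction $s$ picks an endpoint $v$ and measures $\beta^{\psi(s)+1}\xi_{j,v}$.
- *Spares.* There are $\alpha$ spares. Each picks any $(j,v)$ and measures $\beta^{2h}\xi_{j,v}$. The last $\alpha-q$ spares form $\mathcal B$.
- *Leaders.* There are $\alpha+2$ leaders. Leader $l\in[\alpha+2]$ picks a scenario $\sigma$ and measures the forms
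$$\beta\big(g_1+l\beta(b_1+\kappa_\sigma b_2)\big),\tag{10}$$
$$\beta\Big(g_2+\sum_j\ \sum_{v\text{ child in cube }j}\beta^{\psi(\ell(v))}\xi_{j,v}\Big),\tag{11}$$
$$\beta\big(g_3+\beta^{\psi(s_j)}\xi_{j,r_j}\big),\qquad j\in[q].\tag{12}$$

The forms (10) are a two-share secret sharing of $g_1$, in the manner of [19]. They will force the leaders to agree.

Given a scenario, say that an edge robot or spare *serves* a root or child $v$ if it measures $v$ with gain at least $\beta^{\psi(\ell(v))+1}$. A spare that measures $v$ always serves it. An edge robot that measures $v$ serves it exactly when its direction is at most $\ell(v)$. Otherwise its gain is at most $\beta^{\psi(\ell(v))-1}$.

**Proof of (i).** We apply (T2) in three cases. Unspecified coordinates of $\zeta$ are zero.

*Case 1: two leaders $l,l'$ choose scenarios $\sigma\ne\sigma'$.* Remove the other $\alpha$ leaders. Set $g_1=1$, and solve
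$$b_1+\kappa_\sigma b_2=-\frac1{l\beta},\qquad b_1+\kappa_{\sigma'}b_2=-\frac1{l'\beta}.$$
The solution is $O(1/\beta)$, and all surviving forms vanish.

*Case 2: the leaders agree, and some child $v$ in cube $j$ has at most $\alpha$ servers.* Remove these servers. Set $g_2=1$ and $\xi_{j,v}=-\beta^{-\psi(\ell(v))}$. The leaders' forms vanish. Every surviving measurement of $v$ is $O(1/\beta)$, and all other forms vanish.

*Case 3: the leaders agree, and every child has at least $\alpha+1$ servers.* Let $\nu$ be the total number of children. By (∗), every server is a spare or sits on an own edge. There are $\nu(\alpha+1)+\alpha$ such robots, and each serves at most one vertex. So at most $\alpha$ robots serve roots. Remove them, and set $g_3=1$ and $\xi_{j,r_j}=-\beta^{-\psi(s_j)}$ for all $j$. Again the leaders' forms vanish, and the other surviving forms are $O(1/\beta)$.

**Proof of (ii).** Write the edge of robot $i_j$ as $\{r_j,r_j\oplus e_{s_j}\}$, choosing either endpoint as $r_j$. This defines a scenario, and all leaders choose it. The other robots act as follows.

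- Robot $i_j$ serves the root $r_j$.
- Spare $j\le q$ takes its place and serves the child $r_j\oplus e_{s_j}$.
- Every other robot on an own edge serves the corresponding child.
- The spares in $\mathcal B$ serve the root $r_1$.
- The remaining robots act arbitrarily.

Every child now has $\alpha+1$ servers, and each of the $\alpha$ robots of $\mathcal A^\star$ serves a root.

Any attack leaves two leaders, whose forms (10) give $g_1$ by (T1). It leaves a server at every child, so (11) gives $g_2$ by (T1). Any attack other than $\mathcal A^\star$ also leaves a server at some root, so (12) gives $g_3$ by (T1). Under $\mathcal A^\star$, the variance of $g_3$ is at most its prior value $1$. ∎

To prove part 2, take $q=1$ and $h=\lfloor\log(d/2)\rfloor$, and apply Lemma 6 with $\rho=1/\beta$. The dimension is $6+2^h\le d$. Since $2^h>d/4$ and $h\ge\frac12\log d$, we have $W\ge\frac1{16}\alpha d\log d$.

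A smaller set $\mathcal L$ therefore misses some $i_1\in\mathcal E_1$, and then $\mathcal A^\star\not\subseteq\mathcal L$. By Lemma 9,
$$\min_u\max_{\mathcal A\subseteq\mathcal L}J(u,\mathcal A)=O(\beta^{-2}),\qquad 2J^{\rm ol}\ge1-O(\beta^{-2}).$$
There are finitely many sets $\mathcal L$, so one large $\beta$ works for all of them. ∎

## Appendix C. Proof of Theorem 2

### A. Proof of the upper bound

Let $\mu$ be any distribution on plans, and put $J_\mu=\max_{\mathcal A}\mathbb E_{u\sim\mu}J(u,\mathcal A)$. Every feedback policy induces such a distribution, so it suffices to bound $J^{\rm ol}/J_\mu$.

Take $\theta=1/10$. Then $\gamma=\delta/80$, the quantity $1/(\alpha\gamma)$ is an absolute constant, and $\lambda(1+\theta)\le2$. We use the fact that a set of size at most $N$, with $N\ge\alpha$, contains at most $(eN/\alpha)^\alpha$ attacks.

**Case $\alpha\le\sqrt d$.** Take $k=\lceil\log d\rceil\le4\log(d/\alpha)$. By Theorem 1 with $\varepsilon=1$, every plan $u$ satisfies
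$$J^{\rm ol}\le2\sum_{\mathcal A\subseteq\mathcal L}J(u,\mathcal A),$$
where the sum runs over attacks. The set $\mathcal L$ does not depend on $u$. Averaging over $\mu$ and using (3) gives
$$J^{\rm ol}\le2\big(ekd/(\alpha\gamma)\big)^\alpha J_\mu,$$
which is the required bound.

**Case $\alpha>\sqrt d$.** Here $\log d$ layers could be too many. We stop the cascade early and locate the remaining important robots by random sampling, in the spirit of [13].

Take $k=\lceil\log(2+d/\alpha)\rceil$. Let $\mathcal S$ contain each robot outside $\mathcal L$ independently with probability $\delta$. With $\Lambda$ as in Lemma 4, put
$$\mathcal K=\mathcal L\cup\{i:\bar M_i\not\preceq\Lambda(\mathcal S)\},\qquad N=(k+1)d/\gamma.$$
The law of $\mathcal K$ does not depend on the plan.

Fix a plan $u$, and let $\mathcal Z$, $G$, and $u'$ be produced by Algorithm 1. Lemma 7 gives $|\mathcal Z\setminus\mathcal L|\le\alpha/\delta$. Hence
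$$\Pr[\mathcal S\cap\mathcal Z=\emptyset]\ge(1-\delta)^{\alpha/\delta}\ge e^{-2\alpha}.$$

Conditioned on this event, $\mathcal S$ is an independent sample of $\mathcal W=\mathcal V\setminus(\mathcal L\cup\mathcal Z)$ at rate $\delta$. By Lemma 4 and Markov's inequality, $|\mathcal K\cap\mathcal W|\le4d/\delta$ with conditional probability at least $1/2$. In that case,
$$|\mathcal K|\le kd/\gamma+d/\delta+4d/\delta\le N.$$
So with probability at least $e^{-2\alpha}/2$, both $\mathcal S\cap\mathcal Z=\emptyset$ and $|\mathcal K|\le N$.

Suppose both hold. For $i\notin\mathcal K$, Lemma 3, the definition of $\mathcal K$, and (5) give
$$M_i(u_i)\preceq d\Big(2I+\sum_{l\in\mathcal S}\bar M_l\Big)\preceq10d\,G.$$
By Lemma 8, every attack $\mathcal A$ then satisfies
$$M(u,\mathcal A\cap\mathcal K)\preceq M(u,\mathcal A\cap\mathcal Z)+10d\alpha\,G\preceq11d\alpha\lambda\big(I+M(u',\mathcal A)\big).$$
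Lemma 1 gives $J(u',\mathcal A)\le22d\alpha\,J(u,\mathcal A\cap\mathcal K)$. Maximizing over $\mathcal A$, we obtain $J^{\rm ol}\le22d\alpha\sum_{\mathcal A\subseteq\mathcal K}J(u,\mathcal A)$.

Costs are nonnegative, so for every plan $u$,
$$\tfrac12e^{-2\alpha}J^{\rm ol}\le22d\alpha\;\mathbb E_{\mathcal S}\Big[\mathbf 1_{|\mathcal K|\le N}\sum_{\mathcal A\subseteq\mathcal K}J(u,\mathcal A)\Big].$$
Averaging over $u\sim\mu$, independently of $\mathcal S$, gives
$$J^{\rm ol}\le44d\alpha\,e^{2\alpha}(eN/\alpha)^\alpha J_\mu.$$
Finally, $d\alpha<\alpha^3\le8^\alpha$ and $N/\alpha=O(d\log(2+d/\alpha))$. This proves the upper bound in (2). ∎

### B. Proof of the lower bound

**Case $d\ge16\alpha$.** Use Lemma 9 with $q=\alpha$ and $h=\lfloor\log(d/(2\alpha))\rfloor\ge3$. Draw $(i_1,\dots,i_\alpha)$ uniformly at random, and play the plan from Lemma 9(ii).

A fixed attack equals $\mathcal A^\star$ with probability at most $W^{-\alpha}$. Its expected cost is therefore at most $W^{-\alpha}+O(\beta^{-2})$, whereas every fixed plan has worst-case cost at least $1-O(\beta^{-2})$.

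Apply Lemma 6, letting first $\rho\to0$ and then $\beta\to\infty$. The dimension is $6+\alpha2^h\le d$, so $\Gamma(d,\alpha)\ge W^\alpha$. Since $2^h>d/(4\alpha)$ and $\log(2+d/\alpha)\le h+3\le2h$,
$$W\ge\frac{hd}8\ge\frac d{16}\log\Big(2+\frac d\alpha\Big).$$

**Case $3\le d<16\alpha$.** Proposition 1 with $m=d-1$ gives
$$\Gamma(d,\alpha)\ge\binom{m(\alpha+1)-1}{\alpha}\ge m^\alpha\ge(2d/3)^\alpha.$$
This suffices, because $\log(2+d/\alpha)<5$.

**Case $d=2$.** The left side of (2) is below $1$, and $\Gamma\ge1$. ∎

## Appendix D. Proof of Proposition 1

Removing more robots cannot reduce the error. So every plan $u$ satisfies $J^{\rm ol}\le\sum_{|\mathcal A|=\alpha}J(u,\mathcal A)$. Taking expectations under any policy gives $J^{\rm ol}\le\binom n\alpha J^{\rm fb}$.

Now consider the static instance with $m$ targets and $n=m(\alpha+1)-1$ robots. Every plan sends at most $\alpha$ robots to some target. Removing them leaves $J_0\ge1$.

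Next, send a uniformly random set of $\alpha$ robots to target 1, and send $\alpha+1$ of the other robots to each remaining target. A fixed attack leaves a target unobserved only if it equals that random set. Its expected cost is therefore at most
$$\binom n\alpha^{-1}+\frac m{1+\beta^2}.$$
Apply Lemma 6, letting $\rho\to0$ and then $\beta\to\infty$. The ratio tends to $\binom n\alpha$.

For the last claim, keep $y_1$ and its sensors as in Lemma 6, and let $y_2,\dots,y_{m+1}$ be independent standard Gaussian scalars. The input $u_{i,1}$ is stored in the state of robot $i$. It selects the one time in $\{2,\dots,m+1\}$ at which that robot's gain is $\beta$ rather than $0$. Then $J_0\le TJ\le J_0+\rho^2$, and the same argument applies. ∎
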